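# Sigmoids Simulate Arbitrary Neurons in Noise-Tolerant Classification

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This paper shows that no type of neuron improves on the standard sigmoid by more than a polynomial, when nets with one hidden layer are used for classification and their decisions must survive small errors in the input. Suppose that $k$ neurons, with arbitrary activations and arbitrary weights, classify a finite subset of the unit ball, and that they still do so when the inputs are moved by up to $\delta$. Then $(k/\delta)^C$ standard sigmoids classify the same set. The constant $C$ is absolute, so the bound involves neither the dimension nor the number of points. It follows that such classifiers can be learned from polynomially many examples, although they form a class of infinite VC dimension. The same methods give exponential lower bounds, for every activation at once, on tasks that are easy with two hidden layers.

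### 1.1 Comparing Activations

Sontag [18] asked how the number of neurons needed for classification depends on their type, and found that sigmoids gain at least a factor of two over thresholds. One would like to know how much more could be gained with a better activation.

If the problem is posed with no restrictions, the gain is unlimited. There are analytic sigmoidal functions for which two neurons already have infinite VC dimension [19], and there are others for which a few neurons imitate any continuous activation [14]. These examples can distinguish inputs that are arbitrarily close. Asking for tolerance to input noise removes that particular advantage, but it does not obviously remove others. A covering argument bounds what $k$ tolerant neurons can do only by a quantity exponential in $k$ or in the dimension.

Earlier comparison theorems control the numerical size of the net. Maass, Schnitger and Sontag [13] assume polynomially bounded weights and a gap between the outputs on the two classes. DasGupta and Schnitger [4] use Lipschitz bounds and allow the depth to increase. Generalization bounds such as Bartlett's [1] also depend on weights and output margins. Much less is known for unrestricted weights, even with the standard sigmoid; see [12] for recent results. We assume nothing about weights, output margins, or the smoothness of the activations.

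The difficulty is as follows. Averaging over the noise makes each activation smooth, and hence close to a polynomial. But the error is proportional to the *largest* values of the individual neurons, while the output at a given point may be smaller by any factor. Activations may grow arbitrarily fast, and neurons with nearly parallel weight vectors may cancel to any precision.

Section 2 states the main theorem and reduces it to a normal form. Section 3 gives an approximation whose error is controlled by the *smallest* local averages of the net's absolute value along certain hyperplanes. Section 4 uses it to construct the normal form. Section 5 treats lower bounds and an example from control.

### 1.2 Basic Definitions

We follow the terminology of [18]. A *dichotomy* is a partition $(S_-,S_+)$ of a finite set $S\subseteq\mathbb R^N$. A function *implements* it if it is positive on $S_+$ and negative on $S_-$. A *$(k,\theta)$-net* is a function

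$$w_0+\sum_{i=1}^k w_i\,\theta(v_i.u-\tau_i),$$

with the dot standing for inner product. The standard sigmoid is $\sigma(s)=1/(1+e^{-s})$.

A *$k$-ridge net* is any function

$$f(u)=\sum_{i=1}^k\theta_i(v_i.u),$$

where the $\theta_i$ are locally integrable Borel functions. Each neuron may thus have its own activation, chosen after seeing the data. We write $B(u,\delta)$ for the closed Euclidean ball. The net implements a dichotomy *with tolerance* $\delta$ if it is positive on $B(u,\delta)$ for each $u\in S_+$ and negative on $B(u,\delta)$ for each $u\in S_-$. We always take $0<\delta\le1/2$.

An *exponential sum* is a function $\sum_p w_p\exp(b_p.u)$ with real $w_p$ and $b_p$. All constants implied by $O(\cdot)$ are absolute, and "poly" denotes a quantity bounded by $(k/\delta)^{O(1)}$.

## 2 Simulation by Sigmoids

**Theorem 1** *There is an absolute constant $C$ with the following property. If a dichotomy on a finite subset of the unit ball of $\mathbb R^N$ is implemented with tolerance $\delta$ by a $k$-ridge net, then it is implemented by a $(K,\sigma)$-net with $K\le(k/\delta)^C$.*

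We first normalize the problem. Assume $k\ge2$, adding a zero term if needed, and absorb any constant terms into the others. The net depends only on the projection of $u$ onto the span of the $v_i$, which we identify with a subspace of $\mathbb R^{1+k}$. Convolution with a smooth probability density supported in $B(0,\delta/2)$ makes the activations smooth and halves the tolerance.

A random unit vector $e$ satisfies $|v_i.e|\ge|v_i|/(2k^2)$ for all $i$ with positive probability. Take such an $e$ as the first axis, and divide the first coordinate by $2k^2$. Merge parallel terms, and restore their number with zero terms. After renaming $\delta$, which affects only $C$, we have

$$f(x)=\sum_{i=1}^k\psi_i(a_i(x)),\qquad x=(t,y)\in\mathbb R\times\mathbb R^k,\qquad a_i(x)=t+c_i.y. \tag{1}$$

Here the $\psi_i$ are smooth, the $c_i$ are distinct, and $|c_i|\le1$. The set $S$ still lies in the unit ball. There is no lower bound on the distances between the $c_i$.

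Call $z$ *safe* if $|z|\le2$ and $f$ has no zero in $B(z,\delta/2)$. Let $r:=\delta/4$. A *rule* $\alpha=(\lambda,i,h,E)$ consists of a real *level* $\lambda$, an index $i$, a real number $h$, and an exponential sum $E$. Its distance from $z$ is

$$d_\alpha(z):=|a_i(z)-h|.$$

A rule is *active* at $z$ if $d_\alpha(z)<r$. It is *leading* at $z$ if it is active and no active rule has a higher level.

**Proposition 2.1** There is a family of poly rules, each with poly exponential terms, such that the following properties hold at every safe point $z$:

1. Some rule is leading.
2. Let $\alpha=(\lambda,i,h,E)$ be leading. If $d_\alpha(z)$ is minimal among leading rules, or if $d_\alpha(z)\le r/2$, then $E(z)f(z)>0$.

The proof occupies Sections 3 and 4. We show now how the theorem follows.

*Proof of Theorem 1.* Translate $S$ by a generic vector of length less than $\delta/2$; this can be undone in the biases at the end. All points of $S$ are then safe, $f$ still gives their labels, and all the distances $d_\alpha(z)$ are nonzero.

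Since $S$ is finite, we can pick gains $m_\lambda>0$ that increase so fast with $\lambda$ that, at each $z\in S$, the maximum of

$$m_\lambda\,(r-d_\alpha(z)) \tag{2}$$

over all rules is attained only at leading rules of minimal distance.

Consider the combination of three sigmoids

$$T(s):=-\tfrac12\sigma(-s)+2\sigma(-s-\ln2)-\tfrac32\sigma(-s-\ln3)=\frac{e^s}{(1+e^s)(1+2e^s)(1+3e^s)}.$$

It satisfies $T(s)\sim e^s$ at $-\infty$ and $T(s)=O(e^{-2s})$ at $+\infty$. For a rule with $E(z)=\sum_pw_pe^{b_p.z}$, put $m:=Mm_\lambda$ and

$$G_\alpha(z):=e^{mr}\sum_pw_p\Big[T\big(b_p.z+m(a_i(z)-h)\big)+T\big(b_p.z-m(a_i(z)-h)\big)\Big].$$

This uses six sigmoids for each exponential. As $M\to\infty$, for each $z\in S$,

$$G_\alpha(z)=e^{m(r-d_\alpha(z))}\,(E(z)+o(1)).$$

The terms of largest exponent all have the sign of $f(z)$, by the Proposition. So $\sum_\alpha G_\alpha$ implements the dichotomy when $M$ is large. ∎

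Karpinski and Macintyre [10] proved that a standard sigmoidal net with $W$ parameters and $K$ neurons has VC dimension $O(W^2K^2)$. For $(K,\sigma)$-nets this is $O(N^2K^4)$.

Also, for a class of VC dimension $V$, a sample of size $O((V\log(2/\varepsilon)+\log(2/p))/\varepsilon)$ ensures, with probability at least $1-p$, that every member consistent with the sample has error at most $\varepsilon$ [2]. Theorem 1 guarantees that a consistent member exists. We obtain:

**Theorem 2** *If every dichotomy on a subset $S$ of the unit ball is implemented with tolerance $\delta$ by some $k$-ridge net, then $|S|\le N^2(k/\delta)^{O(1)}$.*

*Suppose that labeled examples are drawn independently from any distribution on the unit ball that some $k$-ridge net classifies almost surely with tolerance $\delta$. Let $K=\lfloor(k/\delta)^C\rfloor$. Given*

$$N^2(k/\delta)^{O(1)}\,\varepsilon^{-1}\log\frac{2}{\varepsilon p}$$

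*examples, a consistent $(K,\sigma)$-net exists almost surely, and with probability at least $1-p$ every such net has error at most $\varepsilon$.* ∎

Some power of $1/\delta$ is necessary in both theorems, since one arbitrary neuron implements with tolerance $\delta$ all dichotomies on $\lfloor1/(2\delta)\rfloor$ equally spaced points.

The exponent $C$ given by our proof is large, and the weights of the simulating net may be very large. That net can be required to classify any finite set of $\delta/2$-perturbations of the data, with a size independent of the set. We do not prove that it can be made correct on all such perturbations simultaneously.

## 3 Local Approximation

We keep the form (1). With $C_0$ a large absolute constant, let

$$\rho:=\frac{\delta}{100k},\qquad \eta:=\frac{\rho}{500k},\qquad L:=\lceil C_0(k/\delta)^2\rceil,\qquad \rho_0:=\frac{\rho}{8L}.$$

Let $\phi$ be the $2L$-fold convolution of the uniform probability density on $B(0,\rho_0)\subseteq\mathbb R^k$. It is radial, nonincreasing in the radius, and supported in $B(0,\rho/4)$. It is bounded by the height of the uniform density, so at least half of its mass lies outside $B(0,\rho_0/2)$. As its support has volume less than $1/2$,

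$$\phi\ge1\quad\text{on }B(0,\rho_0/2). \tag{3}$$

The one-dimensional marginal of the uniform density is unimodal, with height at most $k/(2\rho_0)$ and total variation at most $k/\rho_0$. Putting one derivative on each of $p$ convolution factors shows that the marginal $\phi_1$ of $\phi$ is of class $C^{2L-2}$, with

$$|\phi_1^{(p)}|\le(8kL/\rho)^{p+1},\qquad 0\le p\le2L-2. \tag{4}$$

We shall average $f$ over two small cylinders for each $i$. Their heights and positions are given by

$$b:=4k\rho,\qquad H_i:=2b+\rho\sum_m|c_i-c_m|,\qquad \zeta_i:=\rho\sum_{m\ne i}\frac{c_i-c_m}{|c_i-c_m|}.$$

The corresponding weight function is

$$\kappa_i(t,y):=\phi(y-\zeta_i)\,\mathbf 1_{[-b,H_i]}(t+c_i.y)+\phi(y+\zeta_i)\,\mathbf 1_{[-H_i,b]}(t+c_i.y).$$

It is supported in $B(0,12k\rho)$. We call the four pairs $\pm(H_i,\zeta_i)$, $\pm(-b,\zeta_i)$ its *ends*. Every end $(H,\zeta)$ satisfies

$$|H+(c_j-c_i).\zeta|\le H_j-\rho\,|c_j-c_i|\qquad\text{for all } j. \tag{5}$$

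Indeed, the convexity inequalities for the functions $|c-c_m|$, $m\ne i$, add up to

$$H_j\ge H_i+(c_j-c_i).\zeta_i+\rho|c_j-c_i|.$$

The other cases follow from $|(c_j-c_i).\zeta_i|\le2k\rho$ and $H_i,H_j\ge2b$. Thus the values of $a_j$ near an end of $\kappa_i$ lie within the range of $a_j$ on $\kappa_j$, however close $c_i$ and $c_j$ may be.

Define the averages and the *amplitudes*

$$F_i(x):=\int f(x+\xi)\,\kappa_i(\xi)\,d\xi,\qquad A_i(s):=\min_{a_i(x)=s,\ |y|\le3}\ \int|f(x+\xi)|\,\kappa_i(\xi)\,d\xi.$$

Each $A_i$ is continuous, being the minimum of a jointly continuous function over a fixed compact set of $y$'s.

Now fix $i$ and $h$. Parameterize the hyperplane $a_i=h$ by $x(y):=(h-c_i.y,\,y)$. For $j\ne i$ let $n_j:=(c_j-c_i)/|c_j-c_i|$. Let $\mathcal W$ be the span of the powers $(n_j.y)^p$, $0\le p<L$. This space is translation invariant and has dimension at most $kL$. A *selection for* $y$ is a choice of integers $l_j$, $j\ne i$, with

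$$|n_j.y-l_j\eta|\le\eta.$$

**Proposition 3.1** There are polynomials $q_{j,l}\in\mathcal W$, for $j\ne i$ and $|l\eta|\le3$, such that

$$\Big|F_i(x(y'))-\sum_{j\ne i}q_{j,l_j}(y')\Big|\le\frac12\max_jA_j\big(a_j(x(y))\big)$$

whenever $|y|\le2$, $|y'-y|\le\eta$, and $(l_j)$ is a selection for $y$.

We need first a way to isolate a group of nearby directions. Isolating a single direction by differentiation is classical [5], but the constants blow up as directions merge. We avoid this by interpolating in the variable $c$, in the manner of Kergin [11].

**Lemma 3.2** Let $f$ be as in (1), but with arbitrary $c_m\in\mathbb R^k$. Let $g(c,x)$ be a $C^{2k}$ function that vanishes unless $|c|\le2$ and $x$ lies in a compact set $\Omega$. Suppose that its partial derivatives of orders $0,\dots,2k$ are bounded by $\Gamma$. Then

$$\Big|\sum_m\int\psi_m^{(k)}(a_m(x))\,g(c_m,x)\,dx\Big|\le k^{O(k)}\,\Gamma\int_\Omega|f|.$$

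*Proof.* Let

$$\Pi(c):=\prod_{|c_m|>4}\big(1-c.c_m/|c_m|^2\big).$$

Each factor is at least $1/2$ when $|c|\le2$. So $G:=g/\Pi$, extended by zero, satisfies the hypotheses on $g$ with the bound $k^{O(k)}\Gamma$.

We interpolate $G$ at the remaining nodes, say $c_1,\dots,c_p$, by a polynomial in $c$ of degree less than $p$. Write

$$G(c,x)=G(c_1,x)+\sum_{s=1}^k(c-c_1)_s\,G_s(c,x),\qquad G_s(c,x):=\int_0^1(\partial_sG)(c_1+\tau(c-c_1),x)\,d\tau,$$

where $\partial_s$ differentiates in the $s$th coordinate of $c$. Then interpolate each $G_s$ at $c_2,\dots,c_p$ recursively. Each step uses one derivative, preserves the support in $x$, and multiplies the sum of the bounds on the coefficients by $O(k)$.

Multiplying the interpolant by $\Pi$ gives a polynomial $\sum_{|\beta|<k}c^\beta g_\beta(x)$ that agrees with $g$ at all $k$ nodes. The $g_\beta$ vanish outside $\Omega$, and their derivatives of order at most $k$ are bounded by $k^{O(k)}\Gamma$. Finally,

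$$\sum_mc_m^\beta\,\psi_m^{(k)}(a_m(x))=\partial_t^{k-|\beta|}\partial_y^\beta f(x).$$

Integrate by parts $k$ times and sum over the $k^{O(k)}$ multi-indices $\beta$. ∎

*Proof of Proposition 3.1.* The shear $(t,y)\mapsto(t+c_i.y,\,y)$ preserves volume. After applying it we may take $c_i=0$ and $|c_m|\le2$.

Let $\Psi_m$ be a primitive of $\psi_m$. Integration in $t$ expresses $F_i(x(y'))$ as a signed sum, over the four ends $(H,\zeta)$, of

$$\sum_m\Phi_m(c_m.y'),\qquad \Phi_m(s):=\int\Psi_m\big(h+H+c_m.\zeta+s+|c_m|u\big)\,\phi_1(u)\,du.$$

We treat one end at a time and add the resulting polynomials. The term $m=i$ is constant, and we include it in all the $q_{j,l}$ for one fixed $j$.

Let $\omega(c):=\max(0,1-|c|^2)^{2k+1}$. This is a $C^{2k}$ function whose derivatives of order $p$ are bounded by $k^{O(p)}$. For $j\ne i$ put

$$\omega_j(c):=\omega\Big(\frac{c-c_j}{\eta|c_j|}\Big),\qquad \chi_j:=\omega_j\prod_{j'<j,\ j'\ne i}(1-\omega_{j'}).$$

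Then $\sum_j\chi_j(c_m)=1$ for each $m\ne i$. To define $q_{j,l}(y')$, take

$$\sum_m\chi_j(c_m)\,\Phi_m(c_m.y')$$

and replace every $\Phi_m$ by its Taylor polynomial of degree $L-1$ at the common point $l\eta|c_j|$. The result lies in $\mathcal W$.

Fix $j$ and $l=l_j$, and write $x:=x(y)$. It suffices to prove that the error $R$ of this replacement satisfies

$$|R|\le(L/\delta)^{O(k)}\,2^{-L}\,A_j(a_j(x)). \tag{6}$$

Indeed, there are fewer than $4k$ such errors, and the factor in front of $A_j$ is less than $1/(8k)$ if $C_0$ is large.

We first choose a set on which $f$ is small. Let $I$ be the interval with center $H+c_j.\zeta$ and half-length $\rho|c_j|$. By (5) it lies in $[-H_j,H_j]$. Its length is at most $4\rho$, so it lies in $[-b,H_j]$ or in $[-H_j,b]$. Let $x_0=(t_0,y_0)$ attain the minimum defining $A_j(a_j(x))$. Put $y_1:=y_0+\zeta_j$ in the first case and $y_1:=y_0-\zeta_j$ in the second, and let

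$$\Omega:=\{(t,\bar y):\ |\bar y-y_1|\le\rho_0/2,\ \ a_j(t,\bar y)\in a_j(x)+I\}.$$

On $\Omega$ we have $|\bar y|\le4$, and $\kappa_j(\,\cdot-x_0)\ge1$ by (3). Hence

$$\int_\Omega|f|\le A_j(a_j(x)). \tag{7}$$

Next we use $\nu:=|c_j|$ as the unit of length in $t$. That is, we divide $t$, $h$, $H$, $I$ and all the $c_m$ by $\nu$, and replace $\Psi_m(s)$ by $\Psi_m(\nu s)$. This replaces $f(t,y)$ by $\nu f(\nu t,y)$, so it changes neither $R$ nor the integral in (7). From now on $|c_j|=1$, and $I$ has half-length $\rho$.

Let $D(c):=c.y'-l\eta$. On the support of $\chi_j$ we have $|c-c_j|\le\eta$, and therefore $|D(c)|\le5\eta$. By Taylor's formula, $R$ is an average over $s\in[0,1]$ of

$$R_s:=\sum_m\chi_j(c_m)\,\frac{D(c_m)^L}{L!}\,\Phi_m^{(L)}\big(l\eta+sD(c_m)\big).$$

Fix $s$, and put

$$\gamma(c):=h+H+c.\zeta+l\eta+sD(c).$$

This is an affine function whose gradient has norm at most 4. Let $\omega^*$ be the probability density proportional to $\omega(2(\bar y-y_1)/\rho_0)$, and define

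$$g(c,t,\bar y):=\chi_j(c)\,\frac{D(c)^L}{L!}\,|c|^{k-L}\,\phi_1^{(L-1-k)}\Big(\frac{t+c.\bar y-\gamma(c)}{|c|}\Big)\,\omega^*(\bar y).$$

Integrating by parts $L-1-k$ times in the formula for $\Phi_m^{(L)}$ gives

$$R_s=(-1)^{L-1-k}\sum_m\iint\psi_m^{(k)}(t+c_m.\bar y)\,g(c_m,t,\bar y)\,dt\,d\bar y.$$

It remains to check the support and the size of $g$.

Where $g\ne0$, we have $|t+c.\bar y-\gamma(c)|\le\rho/2$. Replacing $c$ by $c_j$ changes this expression by at most $8\eta$. Moreover $l\eta+sD(c_j)$ is within $\eta$ of $c_j.y$, and $h+c_j.y=a_j(x)$. Thus

$$|a_j(t,\bar y)-a_j(x)-(H+c_j.\zeta)|\le\rho/2+9\eta\le\rho,$$

so $(t,\bar y)\in\Omega$.

On the support of $g$, the derivatives of order at most $2k$ of its five factors are bounded by $(L/\delta)^{O(k)}$ times, respectively,

$$1,\qquad \frac{(5\eta)^L}{L!},\qquad 2^L,\qquad (8kL/\rho)^L,\qquad 1.$$

For the first factor, note that any $\omega_{j'}$ whose support meets that of $\omega_j$ has $|c_{j'}|\ge1/2$. For the fourth, use (4) and the chain rule: the numerator of the argument is bounded and has bounded derivatives, and $|c|\ge1/2$.

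Since $L^L/L!\le e^L$, the product of the five bounds is at most $(80ek\eta/\rho)^L\le2^{-L}$. Lemma 3.2 and (7) now give (6). ∎

## 4 Construction of the Rules

The polynomials $q_{j,l}$ may differ in size by arbitrary factors, and their sums may nearly cancel, so we cannot yet join them together. We first reduce their coefficients by the linear programming argument familiar from threshold logic [15]; see also [9].

**Lemma 4.1** Let $Y\subseteq B(0,2)$, with a sign $\epsilon(y)=\pm1$ attached to each point, and let $q_{j,l}\in\mathcal W$. Suppose that for every $y\in Y$ and every selection for $y$, the polynomial $\epsilon(y)\sum_jq_{j,l_j}$ is positive on $B(y,\eta)$. Then some exponential sum with poly terms has sign $\epsilon(y)$ at every $y\in Y$.

*Proof.* Give $\mathcal W$ the supremum norm on $B(0,3)$. For $y\in Y$, let $\ell_y(q)$ be $\epsilon(y)$ times the mean of $q$ over $B(y,\eta)$. If $\epsilon(y)q>0$ on this ball, then

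$$\ell_y(q)\ge\gamma_0\|q\|,\qquad \gamma_0:=\tfrac12(4L^2)^{-k}(\eta/10)^L. \tag{8}$$

To see this, apply Chebyshev's growth bound along lines through $y$: the maximum of $|q|$ on the small ball is at least $(\eta/10)^L\|q\|$. By Markov's inequality along segments, $|q|$ is at least half that maximum on the copy of the ball shrunk by the factor $1/(4L^2)$ toward a maximizing point.

Take an Auerbach basis $e_1,\dots,e_d$ of $\mathcal W$. Thus $\|e_p\|=1$, and the coordinates of any $q$ satisfy $|q^p|\le\|q\|$. Put $Q:=\lceil3d/\gamma_0\rceil$ and $N_p(y):=\lfloor Q\ell_y(e_p)\rfloor$, so that

$$\Big|Q\ell_y(q)-\sum_pN_p(y)q^p\Big|\le\sum_p|q^p|. \tag{9}$$

By (8) and (9), each sum $q=\sum_jq_{j,l_j}$ given by a selection for $y$ satisfies

$$\sum_p\big(N_p(y)\pm1\big)q^p>0\qquad\text{for all choices of the signs.} \tag{10}$$

Regard (10), for all $y$ and all selections, as a system of inequalities in the coordinates of the $q_{j,l}$. It has $n=\mathrm{poly}$ unknowns and integer coefficients bounded by $Q+1$, so it contains finitely many distinct inequalities. It is homogeneous and feasible, and hence remains feasible with "$\ge1$" in place of "$>0$". By Cramer's rule it then has a solution with entries at most $n!\,(Q+1)^n=2^{\mathrm{poly}}$ in absolute value.

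Average the polynomials of this solution over balls of radius $\eta$, and multiply by $Q$. By (9), we obtain $\bar q_{j,l}\in\mathcal W$, bounded on $B(0,2)$ by some $R_0=2^{\mathrm{poly}}$, with

$$\epsilon(y)\sum_j\bar q_{j,l_j}(y)\ge1$$

for every $y\in Y$ and every selection for $y$.

We now join the pieces with Bernstein polynomials. Let $X_j$ be binomial, with $J$ trials and success probability $(2+n_j.y)/4$. Let $l_j\eta$ be a multiple of $\eta$ nearest to $4X_j/J-2$. By Hoeffding's inequality, $(l_j)$ fails to be a selection for $y$ with probability at most $2k\exp(-J\eta^2/32)$. So for some $J=\mathrm{poly}$, the expectation

$$P(y):=\mathbb E\sum_j\bar q_{j,l_j}(y)$$

satisfies $\epsilon(y)P(y)\ge1/2$ on $Y$.

The function $P$ is a linear combination of products $(n_j.y)^p(n_m.y)^{p'}$, with $p\le J$ and $p'<L$. Replace each $n_j.y$ by $(e^{s\,n_j.y}-1)/s$. This gives an exponential sum with at most $k^2(J+1)L$ terms, which tends to $P$ uniformly on $B(0,2)$ as $s\to0$. ∎

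*Proof of Proposition 2.1.* Call $x=(t,y)$ *good for* $(i,h)$ if $a_i(x)=h$, $|y|\le2$, $f$ has no zero in $B(x,\delta/4)$, and

$$A_j(a_j(x))\le A_i(h)\qquad\text{for all } j.$$

Let $\epsilon$ be the sign of $f$ at such a point, and let $|y'-y|\le\eta$. The average $F_i(x(y'))$ uses only values of $f$ in $B(x,\delta/4)$. Therefore

$$\epsilon F_i(x(y'))=\int|f(x(y')+\xi)|\,\kappa_i(\xi)\,d\xi,$$

which is positive and at least $A_i(h)$. The error in Proposition 3.1 is at most half of this. So Lemma 4.1 applies, and gives an exponential sum $E_{i,h}$ in the variable $y$, with poly terms, that has the sign of $f$ at every point good for $(i,h)$.

It remains to choose poly hyperplanes. Cover $[-4,4]$ by $O(1/r)$ closed intervals $I$ of length $r/4$. Take as levels all the numbers

$$\lambda_{j,I}:=\max_IA_j.$$

For each level $\lambda$, each index $i$, and each interval $I$, consider the compact set $\{s\in I:A_i(s)\ge\lambda\}$. If it is nonempty, include the rules $(\lambda,i,h,E_{i,h})$ in which $h$ is its smallest or its largest element. There are poly rules in all.

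Let $z=(t,y)$ be safe. An interval $I$ containing $a_1(z)$ supplies an active rule of level $\lambda_{1,I}$. This proves Property 1.

Let $\alpha=(\lambda,i,h,E_{i,h})$ be as in Property 2. Put $s:=h-a_i(z)$ and $x:=(t+s,y)$. Then $|s|=d_\alpha(z)<r$, and $a_j(x)=a_j(z)+s$ for all $j$. We claim that

$$A_j(a_j(z)+s)\le\lambda\qquad\text{for all } j. \tag{11}$$

Suppose first that $|s|\le r/2$. An interval $I$ containing $a_j(z)+s$ lies within $3r/4$ of $a_j(z)$, so it supplies an active rule of level $\lambda_{j,I}$. Since $\alpha$ is leading, $\lambda_{j,I}\le\lambda$, which gives (11).

Otherwise $|s|>r/2$, and $\alpha$ has minimal distance among leading rules. If (11) failed for some $j$, continuity would give an $s'$ with $r/2<|s'|<|s|$ and $A_j(a_j(z)+s')>\lambda$. An interval containing $a_j(z)+s'$ lies entirely on one side of $a_j(z)$. One of its rules of level $\lambda$ and index $j$ therefore has distance at most $|s'|$, contradicting minimality.

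So (11) holds. Since $A_i(h)\ge\lambda$ and $B(x,\delta/4)\subseteq B(z,\delta/2)$, the point $x$ is good for $(i,h)$. Hence $E_{i,h}(y)$ has the sign of $f(x)$, which is the sign of $f(z)$. ∎

## 5 Lower Bounds and Two Hidden Layers

Exponential gaps between one and two hidden layers are known for mean-square approximation [6], [17], [16], [3], [20]. They do not bound the size of a classifier, whose output need only have the right sign. For Boolean threshold circuits with small first-layer weights, Forster et al. [8] obtained such bounds from the rank of an associated matrix. Proposition 2.1 makes their method available for all tolerant ridge nets.

**Theorem 3** *Let $U,V$ be finite sets with $U+V$ contained in the unit ball. Suppose that a $k$-ridge net implements a dichotomy on $U+V$ with tolerance $\delta$. Then there is a real matrix of rank $(k/\delta)^{O(1)}$ whose $(u,v)$ entry is positive when $u+v\in S_+$ and negative when $u+v\in S_-$.*

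*Proof.* The changes of coordinates leading to (1) are linear, so we may assume that form. For $z=u+v$, let $\tilde a_i$ be the sum of $a_i(u)$ and $a_i(v)$, each rounded down to a multiple of $r/4$. For each rule, put $\tilde d_\alpha:=a_i(z)-h$ if $\tilde a_i\ge h$, and $\tilde d_\alpha:=h-a_i(z)$ otherwise.

Then $\tilde d_\alpha\le d_\alpha(z)$, with equality unless $d_\alpha(z)<r/2$. In particular, a rule is active exactly when $\tilde d_\alpha<r$. A leading rule that minimizes $\tilde d_\alpha$ satisfies one of the two conditions in Property 2. Choosing gains as in (2), but with $\tilde d_\alpha$, we see that the matrix

$$\sum_{\alpha=(\lambda,i,h,E)}\exp\big(Mm_\lambda(r-\tilde d_\alpha)\big)\,E(u+v)$$

has the required signs for large $M$.

Each summand is a sum of two entrywise products, each of an exponential sum in $u+v$ with the indicator of $\tilde a_i\ge h$ or of its complement. An exponential has rank one, and each indicator matrix has $O(1/r)$ distinct rows. The total rank is therefore poly. ∎

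Forster [7] proved that any matrix with the signs $(-1)^{u.v}$, $u,v\in\{0,1\}^N$, has rank at least $2^{N/2}$. Consequently, for an absolute $c>0$, a ridge net that computes inner product mod 2 with tolerance $\delta$ needs at least $\delta\,2^{cN}/\sqrt{2N}$ neurons. This is exponential even for some exponentially small tolerances.

Parity behaves similarly. As noted in [18], about $N/2$ sigmoids compute it on exact bits. Suppose instead that a ridge net must give the correct sign when each bit is off by up to $0.3$. Take $U=V=\{-1/8,\,3/8\}^N$. The possible coordinates of $u+v$ are $-1/4$, $1/4$, $3/4$, and they round to $0,0,1$. So parity has Forster's sign pattern on $U+V$, and the net implements it with tolerance $0.05$. After scaling by $1/\sqrt N$, Theorem 3 shows that $2^{\Omega(N)}$ neurons are needed, whatever their activations. With two hidden layers, $2N$ threshold neurons suffice: $N$ to round the bits and $N$ to compute their parity.

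This has a consequence for control. In [18], a *type-1 feedback* is a linear map plus a net with one hidden layer, and a *type-2 feedback* may have two hidden layers. The failure of type 1 described there comes from the need for discontinuous inverses. A gap in size remains even when a smooth feedback exists.

**Theorem 4** *For each $N$ there is a smooth single-input system on $\mathbb R^N$, with stable linearization, that is globally stabilized both by a smooth feedback and by a type-2 feedback with $2N$ threshold neurons. Every type-1 feedback that stabilizes it on $[0,3]^N$ has $2^{\Omega(N)}$ neurons, for any locally integrable Borel activations.*

*Proof.* Choose a smooth $\beta:\mathbb R\to[-1,1]$ that vanishes near 0, equals $1$ on $[0.7,1.3]$ and $-1$ on $[1.7,2.3]$, is nonnegative to the left of $1.5$, and is nonpositive to the right. Let $s(x):=\prod_i\beta(x_i)$. Let $g$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1/2$ on $[1,\infty)$. Consider

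$$x^+=\big[1-g\big(1-s(x)^2+s(x)u\big)\big]\,x.$$

Both $u=s(x)$ and $u=(-1)^{\#\{i:\,x_i>1.5\}}$ give $x^+=x/2$.

On the other hand, a state with $|s(x)|=1$ is a nonzero equilibrium unless $s(x)u>0$. A stabilizing type-1 feedback with $k$ neurons is therefore, after translation, a $(k+1)$-ridge net that computes parity with errors of up to $0.3$ in each bit. ∎

Finally, the restriction to one hidden layer in Theorems 1 and 2 is essential, for the reason behind the two-layer construction in [14]. With two hidden layers, $N$ neurons with step activations can encode in one number the cell of a fine grid that contains the input, and one more neuron can look up its label. These $N+1$ neurons implement with tolerance $\delta$ every dichotomy on a set whose points are more than $3\delta$ apart, and the unit ball contains such sets with at least $(3\delta)^{-N}$ points. By [10], no sigmoidal architecture of polynomial size, of any depth, can do the same.
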